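# A LOWER BOUND FOR DYNAMIC PROGRAMMING OVER STRAIGHT TRAJECTORY SEGMENTS BY ITERATED KAKEYA COMPRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discounted piecewise deterministic Markov process (PDP) without boundary is controlled by choosing trajectory segments, its dynamic programming operator is a contraction in the supremum norm. We ask how far the resulting error bound can be improved in an integral norm, for a planar PDP with straight segments and a constant jump rate. The cost rate is periodic, lies in the unit ball of $W^{r,p}$ with $2\le p<\infty$ and integer $r>2/p$, and is known through $N$ point values. Over $k$ stages, the best deterministic algorithm has $L^p$ error of exact order $N^{-r/2}(\log N)^{k/p}$. Over an infinite horizon a power of $N$ is lost, for every discount factor $\gamma\in(0,1)$. The best error lies between constant multiples of $N^{-r/2+\sigma_-/(2p)}$ and $N^{-r/2+\sigma_+/(2p)}$, where $\sigma_\pm$ are comparable to $\gamma^p$ and $1-\sigma_\pm$ are comparable to $1-\gamma^p$. The proof determines the norms of all iterates of a Nikodym maximal operator at a given resolution, up to a constant factor per iterate.

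**Key words.** piecewise deterministic Markov process, dynamic programming, information complexity, Nikodym maximal operator

**AMS subject classifications.** 93E20, 90C39, 65Y20, 42B25

## 1. Introduction

In this paper a lower bound is established for the accuracy with which the value function of a controlled piecewise deterministic Markov process (PDP) can be computed. Such a process moves deterministically between random jumps; see Davis [9]. Almudevar [1] proposed to treat a whole trajectory segment as one decision. The value function $J^*$ is then the limit of the iterates $J_k$ of a discrete time operator, and regularity is required only of integrals of the cost rate along segments. Under a killing condition the operator is a contraction in the supremum norm [1, Theorem 3.2].

A cost rate with concentrated features is approximated much better in the mean than uniformly. It is therefore natural to ask whether a small mean error in the cost rate gives an equally small mean error in $J^*$. We study this for a simple model satisfying the assumptions of [1]. The state moves in the plane along a straight line, whose slope is chosen anew at each jump. There is no boundary, and each stage is discounted by $\gamma$.

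Suppose that the cost rate is periodic, lies in the unit ball of $W^{r,p}$ with $2\le p<\infty$ and integer $r>2/p$, and may be evaluated at $N$ points. Write the worst-case $L^p$ error in $J^*$ as

$$N^{-r/2+\sigma/(2p)}.$$

The contraction argument gives $\sigma=1$. The cost rate itself can be recovered with $\sigma=0$, and every fixed action preserves Lebesgue measure. We show that each $J_k$ can also be recovered with $\sigma=0$, up to a logarithmic factor which we find exactly. For $J^*$, however, no deterministic algorithm does better than $\sigma_-$, while interpolation achieves $\sigma_+$. Here, with $\theta=\gamma^p$ and an absolute constant $c_0>0$,

$$\sigma_-=\max\{c_0\theta,\ 1+2\log_2\theta\},\qquad \sigma_+=\min\Big\{720\,\theta,\ 1-\frac{1-\theta}{14}\Big\}.\tag{1.1}$$

Up to absolute constants, $\sigma_\pm$ are of order $\theta$ and $1-\sigma_\pm$ are of order $1-\theta$. Thus the contraction bound can always be improved by a power of $N$, but no amount of discounting removes the loss. The same bounds hold for the excess cost of a computed policy.

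In the lower bounds of Chow and Tsitsiklis [6], for Lipschitz transition densities, the discount factor does not affect the exponent of the accuracy. In deterministic control it can affect convergence rates, but the effect disappears once the discount rate exceeds the Lipschitz constant of the vector field (Capuzzo Dolcetta and Ishii [5]). The $L^p$ error bounds of Munos [14] and of Farahmand, Munos, and Szepesvári [10] use concentrability coefficients, which measure the densities that a controller can produce in $k$ steps. In our model these densities are unbounded in $L^2$ already for $k=1$. What matters is their growth as a grid is refined.

That growth is governed by a Nikodym maximal operator $M$. At resolution $2^{-n}$, the planar Kakeya and Nikodym operators have $L^p$ norm of order $n^{1/p}$ for $p\ge2$; see Córdoba [8] for the upper bound and Keich [12] for sharpness. Later work, such as Bateman [2] and Orponen and Roy [15], treats restricted sets of directions. These results concern one application of the operator, and they do not decide whether a discounted sum of iterates grows like a power of $n$ or of $2^n$. We prove that the $p$th power of the norm of $M^k$ is

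$$e^{O(k)}(1+n/k)^k,$$

uniformly in $n$, $k$, and $p\ge 2$. We know of no earlier determination of this norm for $k\ge2$.

Several ingredients are borrowed. The estimate for one frequency band is the Fourier argument of Bourgain [4]. The digit construction of lines is a version of Besicovitch's construction [3] in the form of Sawyer [17] and Wolff [18]. Coding by the first match in a random list is a standard device of information theory [11, 13], and hiding bumps between sample points is standard in information complexity [16]. The new step in the lower bound is to describe the compressed process by so few lines that the compression can be repeated, with only a constant loss each time.

Section 2 defines the model and reduces the problem to $M$. Sections 3 and 4 bound the iterates of $M$ from above and below. Section 5 proves the result on algorithms, and section 6 discusses its limits.

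## 2. Reduction to a maximal operator

Fix $\gamma\in(0,1)$ and $\zeta\in\mathbb R^2$. We make the following assumptions throughout.

- **(E.1)** The state space is $\mathbb R^2$, with empty boundary. At every state $z=(x,y)$ the available segments are $\alpha_u(t)=t(1,u)$, $t\ge0$, for $u\in[-1,1]$.
- **(E.2)** Jumps occur at rate $\gamma$ and translate the state by $\zeta$. Costs are discounted at rate $1-\gamma$.
- **(E.3)** The cost rate $l\ge0$ is continuous and $\mathbb Z^2$-periodic.

Periodic functions are regarded as functions on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, where all norms are taken. Put

$$P_uf(z)=\int_0^\infty e^{-t}f(z+t(1,u))\,dt,\qquad Mf=\sup_{|u|\le1}P_u|f|.$$

When discounting is represented by a kill state, assumptions (A.1)–(D.3) of [1] hold. The stage cost is $P_ul$, and the algorithm of [1] is

$$J_0=0,\qquad J_{k+1}=\inf_{|u|\le 1}P_u\big(l+\gamma J_k(\cdot+\zeta)\big).$$

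We write $J_k[l]$ to show the cost rate, and $J_\infty=J^*$.

A *controlled walk* is a sequence

$$Z_{j+1}=Z_j+\tau_j(1,u_j),\qquad Z_j=(X_j,Y_j),$$

where $|u_j|\le1$ and $\tau_j$ is exponential with mean one, independent of $(Z_0,u_0,\dots,Z_j,u_j)$. Subtracting the accumulated jumps from the imbedded process of a policy $\Phi$ gives such a walk, and the cost of $\Phi$ is

$$J_\Phi[l](z)=\sum_{k\ge1}\gamma^{k-1}\,\mathbb E_z\,l\big(Z_k+(k-1)\zeta\big).\tag{2.1}$$

The function $J_j$ is the infimum over policies of the sum of the first $j$ terms.

The operator $M$ preserves continuity and commutes with translations. For continuous $f$, the least maximizing slope is a Borel function of the state. Backward induction therefore gives

$$M^kf(z)=\max\,\mathbb E_z|f(Z_k)|,\tag{2.2}$$

where the maximum is over controlled walks and is attained by Borel feedback controls. By (2.1) and (2.2), for $1\le j\le\infty$,

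$$\|J_j[l]-J_j[l']\|_p\le\sum_{k=1}^{j}\gamma^{k-1}\|M^k(l-l')\|_p .\tag{2.3}$$

The bound with $j=\infty$ also holds for $J_\Phi[l]-J_\Phi[l']$. In the other direction, let $F$ be continuous with $0\le F\le\frac12$. All policies have the same cost when $l\equiv\frac12$, so retaining one term of (2.1) gives

$$\|J_j[\tfrac12]-J_j[\tfrac12-F]\|_1\ge\gamma^{k-1}\|M^kF\|_1\quad\text{for every finite }k\le j.\tag{2.4}$$

Fix $2\le p<\infty$. Divide $\mathbb T^2$ into $4^n$ closed squares $Q$ of side $2^{-n}$, and set

$$\|f\|_{p,n}^p=4^{-n}\sum_Q\sup_Q|f|^p .$$

For $q\in\{1,p\}$ define

$$\kappa_q(n,k)=\sup\{\|M^kf\|_q:\ f\in C(\mathbb T^2),\ \|f\|_{p,n}\le1\}.$$

Taking $f\equiv1$ shows that $1\le\kappa_1\le\kappa_p$. Logarithms are to base 2. Until section 5, $c$ and $C$ denote positive absolute constants.

**LEMMA 2.1.** *For $n,k\ge1$,*

$$\kappa_p(n,k)^p\le2^{n+1},\qquad \kappa_1(n,2n)\ge\tfrac38\,2^{n/p}.$$

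*Proof.* An exponential variable of mean one, reduced modulo 1, has density less than 2. Hence $P_u$ gives each square mass at most $2^{1-n}$, and

$$(P_u|f|)^p\le P_u|f|^p\le2^{n+1}\|f\|_{p,n}^p.$$

Further applications of $M$ do not increase the supremum norm. This proves the first bound.

For the second, let $\bar y\in[-\frac12,\frac12)$ represent $y$ modulo 1, and use $u_j=-\bar Y_j/2$. Then $|\bar Y_{j+1}|\le|\bar Y_j|\,|1-\tau_j/2|$. Since $\mathbb E(1-\tau_j/2)^2=\frac12$, we have $\mathbb E\bar Y_{2n}^2\le4^{-n-1}$. Thus $|\bar Y_{2n}|\le2^{-n}$ with probability at least $\frac34$. Apply (2.2) to $f=\min\{1,(2-2^n|\bar y|)^+\}$, for which $\|f\|_{p,n}^p\le4\cdot2^{-n}$. $\square$

The first bound is all that the contraction argument uses.

## 3. An upper bound for the iterates

We will show that the concentration produced in one stage at a given scale is controlled by the concentration already present at comparable and coarser scales. Let $(a,b)\in\mathbb Z^2$ be the frequency dual to $(x,y)$. Put $\Omega_0=\{b=0\}$ and $\Omega_j=\{2^{j-1}\le|b|<2^j\}$ for $j\ge1$.

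**LEMMA 3.1.** *If $h$ is a trigonometric polynomial with frequencies in $\Omega_j$, then $h^*=\sup_{|u|\le1}|P_uh|$ satisfies $\|h^*\|_2^2\le10\|h\|_2^2$.*

*Proof.* The multiplier of $P_u$ is $\omega(u)=(1-2\pi i(a+ub))^{-1}$. If $j=0$, it is independent of $u$ and bounded by 1. If $j\ge1$, then

$$\int_{\mathbb R}|\omega|^2du=\frac1{2|b|}\le2^{-j},\qquad \int_{\mathbb R}|\omega'|^2du\le4\pi^2b^2\int_{\mathbb R}|\omega|^2du\le2\pi^22^j.$$

Every $C^1$ function $\phi$ on $[-1,1]$ satisfies $\sup|\phi|^2\le\frac12\int|\phi|^2+2\int|\phi||\phi'|$. Apply this to $\phi(u)=P_uh(z)$ and integrate in $z$. The Cauchy–Schwarz inequality and Parseval's identity give the constant $\frac14+2\sqrt2\,\pi<10$. $\square$

**THEOREM 3.2.** *For $2\le p<\infty$, $n,k\ge1$, and $0<\sigma\le1$,*

$$\kappa_p(n,k)^p\le625\,(360/\sigma)^k\,2^{\sigma n}.\tag{3.1}$$

*In particular, $\kappa_p(n,k)^p\le C^k(1+n/k)^k$.*

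*Proof.* Jensen's inequality gives $(M^kf)^{p/2}\le M^k(|f|^{p/2})$, so it suffices to treat $p=2$.

Let $\|f\|_{2,n}\le1$, and let $g\ge0$ with $\|g\|_2=1$. Start a maximizing walk in (2.2) from the measure $\rho_0=g\,dz$, and let $\rho_i$ be the resulting measure on $\mathbb T^2$ after $i$ steps. Then $\int gM^kf\,dz=\int|f|\,d\rho_k$. Define

$$D_i(j)=\sum_{a\in\mathbb Z,\ |b|<2^j}|\hat\rho_i(a,b)|^2 .$$

We claim that

$$D_i(j)\le(360/\sigma)^i\,2^{\sigma j}\qquad\text{for all }j\ge0.\tag{3.2}$$

This holds for $i=0$. Suppose it holds for some $i<k$.

Let $K_d(t)=\sum_{|b|<d}(1-|b|/d)e^{2\pi ibt}\ge0$ be the Fejér kernel. Take $h$ as in Lemma 3.1, and let $d=2^j$. Convolution in $y$ with $2K_{2d}-K_d$ fixes every $P_uh$. Consequently

$$h^*\le V*_yh^*,\qquad V=2K_{2d}+K_d.$$

The kernel $V$ is even. Its Fourier coefficients lie in $[0,3]$ and vanish for $|b|\ge2^{j+1}$. Hence $V*_y\rho_i$ has a density of $L^2$ norm at most $3D_i(j+1)^{1/2}$, and

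$$\Big|\int h\,d\rho_{i+1}\Big|\le\int h^*d\rho_i\le\int h^*\,d(V*_y\rho_i)\le3\sqrt{10}\,\|h\|_2\,D_i(j+1)^{1/2}.$$

By duality, $\sum_{\Omega_j}|\hat\rho_{i+1}|^2\le90D_i(j+1)$. Summing over bands and using $1-2^{-\sigma}\ge\sigma/2$, we get

$$D_{i+1}(j)\le90\sum_{s=0}^jD_i(s+1)\le90\Big(\frac{360}\sigma\Big)^i\frac{2^{\sigma(j+1)}}{1-2^{-\sigma}}\le\Big(\frac{360}\sigma\Big)^{i+1}2^{\sigma j}.$$

This proves (3.2).

Now let $d=2^n$, and let $\bar f$ equal $\sup_Q|f|$ on the interior of each $Q$. We have $K_d(t)\ge4d/\pi^2$ for $|t|\le1/(2d)$, and each $z\in Q$ is a vertex of a square of side $1/(2d)$ contained in $Q$. Therefore

$$|f|\le25\,(K_d\otimes K_d)*\bar f .$$

The right side has $L^2$ norm at most 25, and its frequencies satisfy $|b|<2^n$. Thus $\int|f|\,d\rho_k\le25D_k(n)^{1/2}$. Taking the supremum over $g$ gives (3.1). The last assertion follows with $\sigma=k/(n+k)$. $\square$

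## 4. Repeated compression

We now construct a walk which attains this growth. Suppose the state is known to lie in a thin strip. After one step it will lie in a strip $2^m$ times thinner. Identifying such a strip would ordinarily take $m$ bits, but we will need only $m-\log m+C$.

The first lemma chooses the slopes. Since the length of a step is not known in advance, compression must take place at all distances. For $x\in(0,1]$ and $i\ge1$ write $[x]_i=2^{-i}\lceil2^ix\rceil$. For each of the $2^i$ possible values $\xi$ of $[x]_i$, put

$$W(i,\xi)=[\,\xi+2^{-i},\ \xi+2^{-i}+2^i\,].$$

Let $m=4^I$ with integer $I\ge4$, and put $A=2^m/m$. A *cell* is an interval $2^{-m-1}[s,s+1)$ with $s\in\mathbb Z$.

**LEMMA 4.1.** *There is a Borel function $U:(0,1]\times[0,1]\to[-4,0]$ with the following property. Let $L_{x,y}(t)=y+U(x,y)(t-x)$. For every $i\ge1$, every $\xi$, and every $t\in W(i,\xi)$, the set*

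$$\{L_{x,y}(t):\ [x]_i=\xi,\ 0\le y\le1\}$$

*meets at most $2^{15i^2}A$ cells.*

*Proof.* For $1\le i\le I$ let $m_i=2^{-i}m$. This is an even integer, and $m_i\ge2^I\ge2i+4$. Set

$$R_0=1,\qquad R_i=2^{2i+2-m_i}R_{i-1}.$$

Given $(x,y)$, we construct affine functions $\psi_0=0,\psi_1,\dots,\psi_I$ such that

$$0\le y-\psi_i(x)\le R_i.\tag{4.1}$$

In round $i$ define, for $0\le j\le m_i$,

$$t_j=[x]_i+2^{-i}+\frac{2^{i+1}j}{m_i},\qquad b_j=2^{i-j}R_{i-1},\qquad a_j=b_j(t_j-x).$$

Then $a_0\ge R_{i-1}$, $a_{j-1}\le2a_j$, and $a_{m_i}\le R_i$. Start from $v_0=y-\psi_{i-1}(x)$. For $j=1,\dots,m_i$, let $\epsilon_j=1$ if $v_{j-1}\ge a_j$ and $\epsilon_j=0$ otherwise, and put $v_j=v_{j-1}-\epsilon_ja_j$. By induction, $0\le v_j\le a_j$. Hence (4.1) holds for

$$\psi_i(t)=\psi_{i-1}(t)+\sum_{j=1}^{m_i}\epsilon_jb_j(t_j-t).\tag{4.2}$$

Round $i$ decreases the slope by at most $s_i=2^iR_{i-1}$. Here $s_1=2$ and $s_{i+1}\le s_i/2$. We take $U(x,y)\in[-4,0]$ to be the slope of $\psi_I$.

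Now fix $i$, $\xi$, and $t\in W(i,\xi)$. If $[x]_i=\xi$, then $0<t-x\le2^{i+1}$.

*Case 1: $i\le I$.* The value $\xi$ determines the points $t_j$ in each of the first $i$ rounds. Choose $1\le j_0\le m_i/2$ with $t\in[t_{j_0-1},t_{j_0}]$ in round $i$. The terms of (4.2) with $j\ge j_0$ are nonnegative, and their sum is at most

$$\sum_{j\ge j_0}b_j\,(j-j_0+1)\frac{2^{i+1}}{m_i}\le\frac{2^{2i+3-j_0}R_{i-1}}{m_i}.$$

By (4.1) and the bound on later changes of slope,

$$|L_{x,y}(t)-\psi_i(t)|\le R_i+2s_{i+1}2^{i+1}\le2^{2i+4}R_i\le\frac{2^{4i+6-j_0}R_{i-1}}{m_i}.$$

The last step uses $2^{j_0-m_i}\le2^{-m_i/2}\le1/m_i$.

Specify the digits of the first $i-1$ rounds and the first $j_0-1$ digits of round $i$. The two estimates then place $L_{x,y}(t)$ in one of at most $S$ intervals of length $\delta$, where

$$S=2^{m_1+\dots+m_{i-1}+j_0},\qquad \delta=2^{4i+8-j_0}R_{i-1}/m_i .$$

We have $m_1+\dots+m_{i-1}=m-2m_i$ and $2^{m_1+\dots+m_{i-1}}R_{i-1}=2^{(i-1)(i+2)}$. It follows that

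$$S\le2^{m-m_i}\le2^iA,\qquad S\delta=2^{i^2+6i+6}/m.$$

The number of cells met is at most $S(2^{m+1}\delta+2)\le2^{15i^2}A$.

*Case 2: $i>I$.* All the values lie in $[-2^{i+3},1]$, which meets at most $2^{m+i+5}$ cells. Since $m\le4^i$, this is at most $2^{3i+5}A$. $\square$

Recording the line actually followed would not exploit the overlap of these lines. We record instead another line passing close to the endpoint. The general coding theorems in [11, 13] have an overhead logarithmic in the information transmitted, which here would cancel the saving of $\log m$. The count in Lemma 4.1 allows a bounded overhead. Below, $H$ denotes Shannon entropy.

**LEMMA 4.2.** *Let $(X,Y)$ be any random point of $(0,1]\times[0,1]$, and let $\tau$ be an independent exponential variable of mean one. Put $X'=X+\tau$ and $Y'=Y+U(X,Y)\tau$. There is a random affine function $\psi$, which is a countably valued Borel function of $(X,Y,\tau)$, such that almost surely*

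$$|\psi'|\le4,\qquad0\le Y'-\psi(X')\le2^{-m},$$

*and $H(\psi)\le m-\log m+C$.*

*Proof.* Write $L=L_{X,Y}$. For each $(i,\xi)$ with $\mathbb P([X]_i=\xi)>0$, draw a list $L^1_{i\xi},L^2_{i\xi},\dots$ of independent lines from the conditional law of $L$ given $[X]_i=\xi$. The lists are independent of $(X,Y,\tau)$.

Let $\iota$ be the least $i\ge1$ with $2^{1-i}\le\tau\le2^i$. Then $\mathbb E\iota^2$ is a finite absolute constant. On the event $\{\iota=i,\ [X]_i=\xi\}$ we have $X'\in W(i,\xi)$. On this event, let $G$ be the first index $j$ for which $L^j_{i\xi}(X')$ and $L(X')=Y'$ lie in the same cell.

For fixed $(i,\xi)$ and a cell $D$, put $\mu_t(D)=\mathbb P(L(t)\in D\mid[X]_i=\xi)$. Given $(X,Y,\tau)$ in the above event, $G$ is geometric with mean $1/\mu_{X'}(D)$, where $D$ is the cell containing $L(X')$. Given $(X,Y)$, the density of $X'$ is at most 1. Tonelli's theorem and Lemma 4.1 yield

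$$\mathbb E\big[G\,\mathbf 1\{\iota=i\}\mid[X]_i=\xi\big]\le\int_{W(i,\xi)}\ \sum_{D:\,\mu_t(D)>0}\frac{\mu_t(D)}{\mu_t(D)}\,dt\le2^{i+15i^2}A.$$

Consequently

$$\mathbb E\big[2^{-17\iota^2}G/A\big]\le\sum_{i\ge1}2^{i-2i^2}\le1.$$

Fix a realization of the lists for which this expectation, taken over $(X,Y,\tau)$, is at most 1. Then $G$ is almost surely finite, and Jensen's inequality gives

$$\mathbb E\log(1+G/A)\le17\,\mathbb E\iota^2+1.$$

The weights $4^{-i}A^{-1}(1+j/A)^{-2}$, indexed by the triples $(i,\xi,j)$, have sum at most 1. By Gibbs' inequality,

$$H(\iota,[X]_\iota,G)\le2\,\mathbb E\iota+\log A+2\,\mathbb E\log(1+G/A)\le m-\log m+C.$$

This triple determines the selected line. Subtract $2^{-m-1}$ from that line to obtain $\psi$. $\square$

The lemma holds for an arbitrary initial law, so it can be applied conditionally at every step.

**THEOREM 4.3.** *There is an absolute constant $c_1>0$ such that, for $2\le p<\infty$ and $n,k\ge1$,*

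$$\kappa_1(n,k)^p\ge c_1^k(1+n/k)^k.$$

*Proof.* If $n/k<256$, this follows from $\kappa_1\ge1$. Otherwise let $m$ be the largest power of 4 not exceeding $n/k$. Put $w_j=2^{-3-jm}$, and let $Z_0$ be uniform on $(0,1]^2$.

We construct a controlled walk and countably valued random affine functions $\Psi_j$, determined by the walk up to step $j$, such that

$$0\le Y_j-\Psi_j(X_j)\le w_j,\qquad|\Psi_j'|\le4\sum_{s<j}w_s.\tag{4.3}$$

Write $\Lambda_j=(\Psi_j,\lceil X_j\rceil)$. Begin with the constant function $\Psi_0=\lfloor8Y_0\rfloor/8$, so that $H(\Lambda_0)=3$.

For each value $(\Psi,a+1)$ of $\Lambda_j$ having positive probability, apply Lemma 4.2 with $\tau=\tau_j$ to the conditional law of

$$(X,Y)=\Big(X_j-a,\ \frac{Y_j-\Psi(X_j)}{w_j}\Big).$$

On this event set

$$u_j=\Psi'+w_jU(X,Y),\qquad\Psi_{j+1}(t)=\Psi(t)+w_j\psi(t-a).$$

The control is admissible, because $|u_j|\le4\sum_sw_s\le1$. Moreover $Y_{j+1}-\Psi(X_{j+1})=w_jY'$, so (4.3) persists.

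The nonnegative integer $\lceil X_{j+1}\rceil-\lceil X_j\rceil$ has mean at most 2, and hence entropy at most 3. Therefore $H(\Lambda_{j+1}\mid\Lambda_j)\le m-\log m+C$, and

$$H(\Lambda_k)\le k(m-\log m+C).$$

Let $Q_k$ be the grid square containing $Z_k$ modulo 1, with a fixed rule on edges. Its column has $2^n$ possible values. Given the column and $\Lambda_k$, (4.3) confines $Y_k$ almost surely to an interval of length $w_k+2^{-n}$. Since $km\le n$, this interval meets at most $4\cdot2^{n-km}$ rows. Thus

$$H(Q_k)\le H(\Lambda_k)+2n-km+2\le2n-k\log m+Ck.\tag{4.4}$$

Choose smooth cutoffs $0\le\chi_Q\le1$, translates and dilates of one function, with $\chi_Q=1$ on $Q$ and with support inside the interior of the concentric square $3Q$. Let $\pi_Q=\mathbb P(Q_k=Q)$ and

$$f=\Big(4^n\sum_Q\pi_Q\chi_Q\Big)^{1/p}.$$

Then $\|f\|_{p,n}^p\le9$. By (2.2) and Jensen's inequality,

$$\|M^kf\|_1\ge\mathbb Ef(Z_k)\ge\mathbb E(4^n\pi_{Q_k})^{1/p}\ge2^{(2n-H(Q_k))/p}.$$

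With (4.4), this gives $\kappa_1(n,k)^p\ge(cm)^k$. Finally, $m\ge(1+n/k)/8$. $\square$

## 5. The problem of a sampled cost rate

Let $r>2/p$ be an integer, so that $W^{r,p}(\mathbb T^2)$ embeds in $C(\mathbb T^2)$. Use the norm $\sum_{|\beta|\le r}\|\partial^\beta l\|_p$, and let $\mathcal F$ be the set of nonnegative functions in its unit ball.

An *algorithm* evaluates $l\in\mathcal F$ at no more than $N$ points. It is deterministic, but each point may depend on the earlier answers. It knows the dynamics and may perform unlimited computation. For $1\le j\le\infty$ and $q\in\{1,p\}$, define

$$e_q(N,j)=\inf\ \sup_{l\in\mathcal F}\|\tilde J-J_j[l]\|_q,\qquad d_q(N)=\inf\ \sup_{l\in\mathcal F}\|J_\Phi[l]-J^*[l]\|_q .$$

The first infimum is over algorithms returning a function $\tilde J$, and the second is over algorithms returning a policy $\Phi$. Policies need not be periodic; the norm in $d_q$ is taken over the unit square.

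**THEOREM 5.1.** *Assume* (E.1)–(E.3). *Let $0<\gamma<1$, let $2\le p<\infty$, and let $r>2/p$ be an integer. Define $\sigma_\pm$ by* (1.1) *with $c_0=c_1/2$. The following hold for all sufficiently large $N$, with positive constants independent of $N$.*

(i) *For each fixed finite $k\ge1$,*
$$cN^{-r/2}(\log N)^{k/p}\le e_1(N,k)\le e_p(N,k)\le CN^{-r/2}(\log N)^{k/p}.$$

(ii) *For the infinite horizon,*
$$cN^{-r/2+\sigma_-/(2p)}\le e_1(N,\infty)\le e_p(N,\infty)\le CN^{-r/2+\sigma_+/(2p)}.$$

(iii) *The bounds in* (ii) *also hold for $d_1(N)$ and $d_p(N)$.*

*Proof. Step 1: interpolation.* Take the largest $n$ with $r^24^n\le N$. On each grid square, interpolate $l$ at equally spaced nodes by a polynomial of degree $r$ in each variable. The interpolant is continuous and uses $r^24^n$ values. Let $l'$ be its positive part. The standard interpolation estimate [7, section 3.1] gives

$$\sup_Q|l-l'|\le C2^{-n(r-2/p)}\|l\|_{W^{r,p}(Q)}.$$

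Hence $\|l-l'\|_{p,n}\le C2^{-nr}$. Returning $J_j[l']$ and using (2.3), we obtain

$$e_p(N,j)\le C2^{-nr}\sum_{k=1}^j\gamma^{k-1}\kappa_p(n,k).\tag{5.1}$$

An optimal policy for $l'$ exists by [1, Theorem 3.1]. Its excess cost for $l$ is $(J_\Phi[l]-J_\Phi[l'])+(J^*[l']-J^*[l])$. Thus $d_p(N)$ is at most twice the right side of (5.1) with $j=\infty$.

*Step 2: indistinguishable costs.* Now take the least $n$ with $4^n\ge2N$, and run an arbitrary algorithm on $l\equiv\frac12$. At least half the squares have no sample point in their interiors. Place a translated and dilated copy of a fixed smooth bump strictly inside each such square, and let $B$ be the sum. Then $B$ vanishes at every sample point, and

$$0\le B\le1,\qquad\int B\ge c,\qquad\|\partial^\beta B\|_\infty\le C2^{n|\beta|}\quad(|\beta|\le r).$$

Fix a finite $k\le j$. By (2.2) there are a continuous $f\ge0$ with $\|f\|_{p,n}\le1$ and a walk with uniform initial state such that the law $\rho$ of $Z_k$ modulo 1 satisfies $\int f\,d\rho\ge\kappa_1(n,k)/2$. With the cutoffs of section 4, put $\tilde f=\sum_Q(\sup_Qf)\chi_Q$. Then $\tilde f\ge f$. Since the cutoffs have bounded overlap, $\|\partial^\beta\tilde f\|_p\le C2^{n|\beta|}$ for $|\beta|\le r$.

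For $a\in\mathbb T^2$ define

$$F_a(z)=\eta\,2^{-nr}B(z)\tilde f(z-a),\qquad l_a=\tfrac12-F_a.$$

By Leibniz' rule and the Sobolev embedding, some $\eta>0$ depending only on $r$ and $p$ ensures that every $l_a$ belongs to $\mathcal F$. The algorithm receives the same answers for $l_a$ as for $\frac12$, and so returns the same output.

A translate of our walk is again a controlled walk with uniform initial state modulo 1. Hence

$$\|M^kF_a\|_1\ge\int F_a(z+a)\,\rho(dz)=\eta2^{-nr}\int B(z+a)\tilde f(z)\,\rho(dz).$$

Averaging over $a$ and applying (2.4) gives

$$\int_{\mathbb T^2}\|J_j[\tfrac12]-J_j[l_a]\|_1\,da\ge c2^{-nr}\gamma^{k-1}\kappa_1(n,k),\tag{5.2}$$

with $c$ independent of $k$. By the triangle inequality,

$$e_1(N,j)\ge c2^{-nr}\gamma^{k-1}\kappa_1(n,k).\tag{5.3}$$

In both steps $2^n$ is comparable to $N^{1/2}$. Part (i) now follows from Theorems 3.2 and 4.3.

*Step 3: the exponents.* Recall that $\theta=\gamma^p$. For $k=\lfloor c_1\theta n/2\rfloor$, which is positive for large $n$, Theorem 4.3 gives

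$$\theta^k\kappa_1(n,k)^p\ge(c_1\theta n/k)^k\ge2^k\ge\tfrac12\,2^{c_0\theta n}.$$

For $k=2n$, Lemma 2.1 gives

$$\theta^k\kappa_1(n,k)^p\ge(3/8)^p\,2^{(1+2\log\theta)n}.$$

One of these choices makes $\gamma^{k-1}\kappa_1(n,k)\ge c2^{n\sigma_-/p}$. With (5.3), this proves the lower bound in (ii).

For the upper bound, suppose first that $720\theta\le1$. Then (3.1) with $\sigma=720\theta$ gives

$$\theta^k\kappa_p(n,k)^p\le625\cdot2^{-k}\,2^{720\theta n}.$$

For arbitrary $\theta$, put $\varepsilon=(1-\theta)/7$. Take the geometric mean of (3.1) at $\sigma=\frac12$ and the first bound of Lemma 2.1, with weights $\varepsilon$ and $1-\varepsilon$. This gives

$$\theta^k\kappa_p(n,k)^p\le625\,(\theta\,720^\varepsilon)^k\,2^{(1-\varepsilon/2)n}.$$

Here $\theta\,720^\varepsilon<1$, since $\theta\le e^{-(1-\theta)}$ and $720<e^7$. In both estimates the $p$th roots are summable in $k$. The sum in (5.1) is therefore at most $C2^{n\sigma_+/p}$. This proves (ii) and the upper bound in (iii).

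*Step 4: policies.* Let $\Phi$ be the policy returned in Step 2, with $j=\infty$. By (2.1), there is a measure $\mu$ on $\mathbb T^2$ of mass $1/(1-\gamma)$ such that $\int J_\Phi[l]\,dz=\int l\,d\mu$ for all $l$. Since $J_\Phi[\frac12]=J^*[\frac12]$,

$$\|J_\Phi[l_a]-J^*[l_a]\|_1=\|J^*[\tfrac12]-J^*[l_a]\|_1-\int F_a\,d\mu.$$

The average over $a$ of the last term is at most $\eta2^{-nr}\|\tilde f\|_1/(1-\gamma)\le C2^{-nr}$. Choose $k$ as in Step 3. By (5.2), some $a$ has

$$\|J_\Phi[l_a]-J^*[l_a]\|_1\ge2^{-nr}\big(c2^{n\sigma_-/p}-C\big).$$

Since $\sigma_->0$, this proves (iii) for large $N$. $\square$

## 6. Concluding remarks

For straight segments in the plane, the error bound supplied by the contraction property in [1] can be improved by a power of $N$, but not to the rate at which the cost itself can be recovered. The obstruction needs no boundary and no expanding vector field. It arises because the controller can concentrate the process a little at each of many scales, and these gains multiply. The walks used in the lower bound take a number of steps proportional to $\log N$, which is why the power loss is absent at every fixed horizon.

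Both the infinite set of slopes and the finiteness of $p$ matter. If only $s$ slopes are available, then $(Mf)^p\le\sum_uP_u|f|^p$, so $\|Mf\|_p\le s^{1/p}\|f\|_p$. By (2.3), the rate $N^{-r/2}$ is then attained whenever $s\gamma^p<1$. For $p=\infty$, the contraction property gives that rate for every $\gamma$.

We have determined the loss in the exponent only up to absolute constants, and its exact value remains open. Theorem 5.1 concerns deterministic algorithms using point values, and makes no claim about randomized sampling. It would also be of interest to find the corresponding exponents for curved segments and in higher dimensions.
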